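# Exact adjustable robust optimization: lower bounds nearly matching vertex enumeration for every rational polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Adjustable Robust Optimization (ARO) problem with convex fixed recourse can be solved exactly by copying the second stage once for each of the $N$ vertices of its uncertainty polytope. We ask whether some polytopes allow anything substantially better. For every rational polytope, given by inequalities or as a projection, we construct a linear instance whose exact reformulations by linear, second-order, exponential and power cone constraints all need $N^{1-o(1)}$ cones. The size of the instance is $N^{o(1)}$ times a polynomial in the description of the polytope. For semidefinite reformulations, the corresponding bound is $N^{1/4-o(1)}$. Both bounds are unconditional. Hence a class of polytopes admits polynomial-size reformulations of either kind for all linear instances if and only if its members have polynomially many vertices. Under a non-uniform, almost-everywhere form of the Strong Exponential Time Hypothesis, the exponent one is also optimal for running time. For 0-1 polytopes, these bounds hold already with simple recourse. Finally, separation for linear ARO is coNP-hard over every fixed compact convex set that is semialgebraic over $\mathbb Q$ and is not a polytope.

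*Key words and phrases.* Adjustable robust optimization, extended formulations, disjunctive programming, fine-grained complexity.

## 1. Introduction

We study two-stage problems of the form

$$\inf_{x\in X}\ \sup_{\xi\in\Xi}\ \zeta(x,\xi),\qquad \zeta(x,\xi)=\inf_y\{g_0(x,y):F(x)\xi+g(x,y)\le 0\},\tag{P}$$

where $g_0$ and the components of $g$ are convex. This is the model of Lefebvre, Malaguti, and Monaci (2024). Exact methods work with the set

$$E=\{(x_0,x)\in\mathbb R\times X:\ \zeta(x,\xi)\le x_0\ \ \forall \xi\in\Xi\}.$$

They either write down a formulation of $E$ or repeatedly solve the *separation problem*, whose decision version asks whether a given point belongs to $E$.

The function $\zeta(x,\cdot)$ is convex. If $\Xi$ is a polytope, we therefore have

$$E=\bigcap_{v\in\operatorname{vert}(\Xi)}\{(x_0,x)\in\mathbb R\times X:\ \zeta(x,v)\le x_0\}.\tag{1}$$

Robustness thus costs at most a factor $N=|\operatorname{vert}(\Xi)|$. Since the modeler chooses $\Xi$, one would like to find polytopes with many vertices for which the cost is much smaller. We show that, in the senses defined below, there are none.

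**Notations.** We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. Logarithms are in base 2. For $U\subseteq[r]$ and $a\in\{0,1\}^r$, let $\chi_U(a)=(-1)^{\sum_{i\in U}a_i}$. Every function $f$ on $\{0,1\}^r$ is a unique linear combination of the $\chi_U$. Its coefficients, called Fourier coefficients, have absolute value at most $\max|f|$. Faces of convex sets are nonempty and need not be exposed. A *rectangle* of a matrix is the product of a set of rows and a set of columns.

### 1.1. Assumptions

Except in Section 5.2, the uncertainty set satisfies the following assumption.

**Assumption 1.** *The set $\Xi$ is a polytope with $N\ge1$ vertices, specified by $L\ge2$ bits. The specification includes rational data $C,d,D$ such that $P=\{z:Cz\le d\}$ is nonempty and bounded, and every vertex of $\Xi$ is a vertex of $\Theta=\{Dz:z\in P\}$.*

With $\Theta=\Xi$, this covers every rational polytope given by inequalities or as a linear image of such a polytope. With $\Theta$ the unit cube, it covers every 0-1 polytope, even one with no short inequality description.

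Our lower bounds use only two special cases of (P).

**Definition 1.** An instance is *linear* if $X$ is a box, $F$ is constant, $g_0$ and $g$ are affine, and all data are rational. Its *size* $s$ is its encoding length, including $L$. A linear instance has *simple recourse* if it is given as

$$\zeta(x,\xi)=\ell_0(x,\xi)+\sum_k(\ell_k(x,\xi))_+$$

with affine functions $\ell_k$.

**Definition 2.** An *exact reformulation* is a representation $E=\pi(\mathcal L\cap K)$, where $\pi$ is an affine map, $\mathcal L$ is an affine subspace and $K$ is a closed convex cone.

- It is *semidefinite of size $t$* if $K$ is the cone of positive semidefinite matrices of order $t$.
- It is *basic of size $t$* if $K=K_1\times\dots\times K_t$ and every nonzero point of each $K_j$ lies in at most three proper faces of $K_j$.

The condition on $K_j$ holds for the half-line and for second-order cones of any dimension. It also holds for all pointed closed convex cones in $\mathbb R^3$, including the exponential and power cones. Indeed, the proper faces of a planar convex body that contain a given point are at most two edges and the point itself.

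A reformulation may use any auxiliary variables and real coefficients, and it need not be computable. By (1), every linear instance has a linear programming reformulation of size $O(Ns)$.

The next assumption is used only for bounds on running time.

**Assumption 2.** *For every $\varepsilon>0$ there is a $k$ with the following property. No bounded-error randomized algorithm, given $2^{o(r)}$ bits of advice depending only on $r$, decides $k$-SAT on $r$ variables in time $O(2^{(1-\varepsilon)r})$ for infinitely many $r$.*

This is a non-uniform, almost-everywhere form of the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001). We use it because a class of polytopes may be sparse or hard to construct. For budgeted sets with a proportional budget, the ordinary randomized SETH suffices.

### 1.2. Literature review

#### 1.2.1. Exact approaches

The reduction to finitely many scenarios appears in Ben-Tal et al. (2004) for linear problems and in Takeda et al. (2008) for nonlinear ones. Column-and-constraint generation (CCG) adds these scenarios one at a time; see Zeng and Zhao (2013) and Ayoub and Poss (2016). Lefebvre et al. (2024) extend it to (P) and bound its number of iterations by $N$. They also formulate separation as a convex mixed-integer program when $\Xi$ is an affine image of a 0-1 polytope.

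Other approaches try to avoid listing the vertices. These include Fourier–Motzkin elimination (Zhen et al. 2018), multipolar counterparts (Ben-Ameur et al. 2018) and lifting (Georghiou et al. 2020). Gorissen and den Hertog (2013) compare exact and approximate counterparts for sums of maxima, which include simple recourse. Xu and Burer (2018) obtain compact exact models over copositive cones. Those cones are intractable in general and are not among the two kinds in Definition 2.

#### 1.2.2. Lower bounds

Linear ARO is hard in general (Ben-Tal et al. 2004), and also under a cardinality budget (Feige et al. 2007). Poss et al. (2026) classify many variants and prove coNP-completeness for continuous two-stage problems. In these results, the reduction chooses the uncertainty set or works with one particular family. The preprint arXiv:2612.13389 studies when affine decision rules are exact for all instances, which concerns one particular method. To our knowledge, no earlier lower bound for arbitrary reformulations or algorithms applies to every class of polytopes. Grohe (2007) and Marx (2010) proved classifications of this kind for constraint satisfaction.

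We borrow several tools. Lemma 1 uses the disjunctive formulation of Balas (1998), and Theorem 2 uses universal hashing (Carter and Wegman 1979). Section 3 follows the slack-matrix method of Yannakakis (1991). Nonnegative matrices of very low rank and almost full nonnegative rank were constructed by Kwan et al. (2022). We use a variant of their idea and analyze it with a density argument from Göös et al. (2016). Our treatment of basic cones is related to the combinatorial arguments of Fiorini et al. (2013) and Fawzi (2019). The semidefinite bound relies on a theorem of Lee et al. (2015).

### 1.3. Contributions

- We show that a polynomial-size linear second stage can compute a binary name of the realized vertex of any polytope satisfying Assumption 1.
- For every such polytope, we construct linear instances of size $L^{O(1)}N^{o(1)}$ whose basic reformulations have size at least $N^{1-o(1)}$. This matches the exponent in (1). For semidefinite reformulations we obtain $N^{1/4-o(1)}$. Neither bound needs a complexity assumption.
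- Under Assumption 2, we exclude running time $N^{1-\varepsilon}s^{O(1)}$ on every class of polytopes in which $N$ is not polynomially bounded in $L$.
- We prove that separation is coNP-hard over every fixed compact convex set that is semialgebraic over $\mathbb Q$ and is not a polytope.

Section 2 contains the construction common to all results. Sections 3 and 4 treat reformulations and algorithms. Section 5 classifies uncertainty sets, and Section 6 concludes.

## 2. Theoretical development: reading a vertex in the second stage

Hardness proofs for the cube treat the coordinates of a scenario as Boolean variables. A general polytope has no such coordinates, which leads to the following question.

**Question 1.** *Can linear constraints on continuous variables force the second stage to compute a binary name of the scenario?*

Convexity prevents this on all of $\Xi$. By (1), however, only the vertices matter, and a vertex is not a proper convex combination of other scenarios. We first use this to extract one bit.

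**Lemma 1.** *Let $P=\{z:Cz\le d\}$ be nonempty and bounded, let $p$ be a vertex of $\{Dz:z\in P\}$, and suppose that $c^\top p+c_0\neq0$. Then the system*

$$\begin{aligned}
&p=D(z^0+z^1), && 0\le\beta\le1,\\
&Cz^1\le\beta d, && c^\top Dz^1+\beta c_0\ge0,\\
&Cz^0\le(1-\beta)d, && c^\top Dz^0+(1-\beta)c_0\le0
\end{aligned}\tag{2}$$

*is feasible. Every solution has $\beta=1$ if $c^\top p+c_0>0$, and $\beta=0$ otherwise.*

*Proof.* Choose $z\in P$ with $Dz=p$. Depending on the sign of $c^\top p+c_0$, either $(z^0,z^1,\beta)=(0,z,1)$ or $(z,0,0)$ is feasible.

Suppose that a solution has $0<\beta<1$. Then $p$ is a proper convex combination of $Dz^1/\beta$ and $Dz^0/(1-\beta)$. Both points lie in the image of $P$, so both equal $p$. The two sign constraints give $c^\top p+c_0=0$, a contradiction.

If $\beta=1$, then $Cz^0\le0$, and $z^0=0$ because $P$ is bounded. Hence $c^\top p+c_0\ge0$. Similarly, $\beta=0$ implies $c^\top p+c_0\le0$. □

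Appending a binary coordinate to a vertex gives a vertex of a product polytope. We can therefore repeat the step without nesting the formulations.

**Lemma 2.** *Given $\Theta$ as in Assumption 1, a rational affine function $\tau$ and an integer $m\ge1$, one can construct a linear system in $\xi,\omega_1,\dots,\omega_m$ and auxiliary variables, in time polynomial in $m$ and the length of the data. Its solution set is bounded and satisfies $\xi\in\Theta$. If $\xi$ is a vertex of $\Theta$ with $\tau(\xi)\in(0,1)\setminus2^{-m}\mathbb Z$, then the system is feasible and forces $\omega$ to be the first $m$ binary digits of $\tau(\xi)$.*

*Proof.* For each $k\in[m]$, write (2) for the polytope $\Theta\times[0,1]^{k-1}$, with $p=(\xi,\omega_1,\dots,\omega_{k-1})$, with $\beta=\omega_k$, and with the affine function

$$\tau(\xi)-\sum_{l<k}2^{-l}\omega_l-2^{-k}.$$

These constraints bound all variables and imply $\xi\in\Theta$. Let $\xi$ be as in the statement, and suppose that the first $k-1$ digits are correct. Then $p$ is a vertex of the product, and the displayed function is nonzero. It is positive exactly when the $k$-th digit is 1. Lemma 1 completes the induction. □

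**Theorem 1** (Encoding)**.** *Under Assumption 1, one can construct in time polynomial in $L$ a linear system $\mathcal S(\xi,\omega,z)$ with bounded solution set, where $\omega\in\mathbb R^{n_\Omega}$, such that:*

1. *the system is feasible for every $\xi\in\Xi$;*
2. *there is an injective map $\operatorname{code}:\operatorname{vert}(\Xi)\to\{0,1\}^{n_\Omega}$ such that $\mathcal S(v,\omega,z)$ implies $\omega=\operatorname{code}(v)$ for every vertex $v$.*

*Proof.* Every vertex of $\Theta$ is the image of a vertex of $P$. By Cramer's rule, we can compute a power of two $\Delta$, of polynomial length, that bounds the absolute values and the denominators of all vertex coordinates. At a vertex, $(\xi_j+2\Delta)/(4\Delta)$ lies in $[1/4,3/4]$ and has denominator at most $\Delta'=4\Delta^2$. Set

$$2^m=2\Delta'^2,\qquad \eta=\frac{2^{-m}}{2\Delta'},\qquad \tau_j(\xi)=\frac{\xi_j+2\Delta}{4\Delta}+\eta.$$

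A rational with denominator at most $\Delta'$ differs from a multiple of $2^{-m}$ either by zero or by at least $2\eta$. Hence $\tau_j(v)\in(0,1)\setminus2^{-m}\mathbb Z$ for every vertex $v$.

Apply Lemma 2 to each $\tau_j$ and concatenate the digits. If two vertices differ in coordinate $j$, their values of $\tau_j$ differ by at least $1/\Delta'^2>2^{-m}$. Their codes are therefore different. The system is feasible at all vertices, and hence on $\Xi$ by convexity. □

**Remark 1.** Lefebvre et al. (2024) map a 0-1 polytope onto $\Xi$, so that the adversary chooses binary variables. Theorem 1 goes from $\Xi$ to a 0-1 polytope and lets the second stage compute the binary variables. This direction is available at polynomial cost for every polytope in Assumption 1.

Once the scenario is binary, simple recourse can multiply a first-stage variable by a parity.

**Lemma 3.** *For $T\subseteq[n_\Omega]$, write $\ell=\sum_{j\in T}\omega_j$ and*

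$$G_T(u,\omega)=u-2|T|\ell+2\sum_{i=1}^{|T|}\big(2\ell-2i+1+(-1)^iu\big)_++2\sum_{j,j'\in T}(\omega_j-\omega_{j'})_+ .$$

*Then $G_T(u,\omega)=u\,\chi_T(\omega)$ for all $u\in[-1,1]$ and all binary $\omega$.*

*Proof.* The argument of the $i$-th term is nonnegative for $i\le\ell$ and nonpositive for $i>\ell$. Twice the first sum is therefore $2\ell^2+((-1)^\ell-1)u$. The second sum equals $\ell(|T|-\ell)$. Adding all terms gives $(-1)^\ell u$. □

We now show that a polytope with $N$ vertices can play the role of a cube of dimension about $\log N$. For a family $\mathcal U$ of subsets of $[r]$ and $x\in\mathbb R^{\mathcal U}$, let

$$p_x(a)=\sum_{U\in\mathcal U}x_U\chi_U(a).$$

**Theorem 2** (Simulation)**.** *Let Assumption 1 hold. Given $r\ge1$ and $\mathcal U$, a randomized algorithm constructs, in time polynomial in $L+r+|\mathcal U|$, a linear instance over $\Xi$ with $X=[-1,1]^{\mathcal U}$ and with the following properties.*

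1. *The function $\zeta$ is finite on $X\times\Xi$. There is a map $h:\operatorname{vert}(\Xi)\to\{0,1\}^r$ such that $\zeta(x,v)=p_x(h(v))$ at every vertex $v$. Thus, with $A$ the image of $h$,*
$$E=\{(x_0,x)\in\mathbb R\times X:\ p_x(a)\le x_0\ \ \forall a\in A\}.\tag{3}$$
2. *Each $a\in\{0,1\}^r$ belongs to $A$ with probability at least $1-2^r/N$.*
3. *If $\Xi$ is a 0-1 polytope, the instance can be taken to have simple recourse with integer coefficients of polynomial magnitude.*

*Proof.* Choose a binary $r\times n_\Omega$ matrix $B$ and a vector $c\in\{0,1\}^r$ uniformly and independently. Let

$$h(v)=B\operatorname{code}(v)+c\pmod 2.$$

Let $T(U)$ be the set of columns $j$ for which $\sum_{i\in U}B_{ij}$ is odd. Then $\chi_U(h(v))=\chi_U(c)\,\chi_{T(U)}(\operatorname{code}(v))$. Define

$$\zeta(x,\xi)=\min_{\omega,z}\Big\{\sum_{U\in\mathcal U}G_{T(U)}\big(\chi_U(c)x_U,\omega\big):\ \mathcal S(\xi,\omega,z)\Big\}.$$

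With one additional variable per positive part, this is a linear second stage. Theorem 1, Lemma 3 and (1) give the first property.

The codes are distinct, so the vectors $h(v)$ are uniform and pairwise independent. The number of vertices mapped to $a$ has mean $N/2^r$ and variance at most $N/2^r$. Chebyshev's inequality gives the second property.

For a 0-1 polytope, take $\operatorname{code}(v)=v$, omit $\mathcal S$ and substitute $\xi$ for $\omega$. □

**Remark 2.** Suppose that $2^r\le N/4$. Taking expectations shows that some outcome has $|A|\ge\frac34 2^r$. Moreover, there are $r$ outcomes whose sets $A$ together cover $\{0,1\}^r$. Indeed, $r$ independent runs leave some point uncovered with probability at most $2^r4^{-r}<1$.

## 3. Exact reformulations

### 3.1. Basic reformulations

We need a nonnegative matrix whose columns use few Fourier coefficients and whose positive entries contain no large rectangle.

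Fix $m\ge2$, and let $k=m^2$ and $r=m^3$. Split each $a,b\in\{0,1\}^r$ into $k$ blocks of $m$ bits. Let $z_i(a,b)\in\{0,1\}$ be the inner product of their $i$-th blocks modulo 2. Define

$$Z(a,b)=\sum_{i=1}^kz_i(a,b),\qquad M(a,b)=\prod_{j=0}^m\big(Z(a,b)-jm\big)^2.$$

Thus $M(a,b)=0$ exactly when $m$ divides $Z(a,b)$. Let $\mathcal U$ be the family of subsets of $[r]$ that meet at most $2m+2$ blocks. Then $|\mathcal U|\le(k2^m)^{2m+2}=2^{O(m^2)}$.

**Lemma 4.** *The matrix $M$ has the following properties.*

1. *For every $b$, the Fourier coefficients of $M(\cdot,b)$ vanish outside $\mathcal U$.*
2. *In every row $a\ne0$, at least half of the entries are positive.*
3. *Every rectangle $R$ of positive entries satisfies $|R|\le2^r(8k^2)^k$.*

*Proof.* For fixed $b$, we have $z_i=(1-\chi_{U_i}(a))/2$ for a subset $U_i$ of block $i$. Since $M$ has degree $2m+2$ in the $z_i$, the first property follows.

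If $a\ne0$, flip $b$ in a position where $a$ has a 1. This changes $Z$ by one, so at least one of the two entries is positive. This proves the second property.

For the third, let $R\neq\emptyset$ and set $\theta=2^m(2k)^2$. Consider all subrectangles $R'$ obtained from $R$ by fixing both $a$ and $b$ on some set $I$ of blocks. Choose $I$ and $R'$ to maximize $\theta^{|I|}|R'|$. Since $I=\emptyset$ is allowed,

$$|R|\le\theta^{|I|}|R'|.\tag{4}$$

Let $(a,b)$ be uniform in $R'$, and let $J$ be a nonempty set of blocks disjoint from $I$. The restrictions of $a$ and $b$ to $J$ are independent. Denote their distributions by $\mu$ and $\nu$. By maximality, $\|\mu\|_\infty\|\nu\|_\infty\le\theta^{-|J|}$. The Hadamard matrix of order $2^{m|J|}$ has spectral norm $2^{m|J|/2}$. Using $\|\mu\|_2^2\le\|\mu\|_\infty$ and the same bound for $\nu$, we obtain

$$\Big|\mathbb E\,(-1)^{\sum_{i\in J}z_i}\Big|\le2^{m|J|/2}\|\mu\|_2\|\nu\|_2\le\Big(\frac{2^m}{\theta}\Big)^{|J|/2}=(2k)^{-|J|}.$$

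The sum of these bounds over all nonempty $J$ is at most $(1+\frac1{2k})^k-1<1$. By Fourier inversion, every binary pattern $(z_i)_{i\notin I}$ has positive probability.

The values $z_i$ with $i\in I$ are constant on $R'$. Writing $f=k-|I|$, we conclude that $Z$ takes $f+1$ consecutive values on $R'$. None is divisible by $m$, so $f<m$. Finally, $|R'|\le2^{2mf}$, and (4) gives

$$|R|\le\theta^{k-f}2^{2mf}\le2^{r+mf}(2k)^{2k}\le2^r(8k^2)^k.\qquad\square$$

**Theorem 3.** *Let Assumption 1 hold with $N\ge2^{10}$. There is a linear instance over $\Xi$ of size $L^{O(1)}2^{O((\log N)^{2/3})}$ such that every basic exact reformulation has size at least*

$$N\cdot2^{-O\left((\log N)^{2/3}\log\log N\right)}.$$

*All implied constants are absolute. If $\Xi$ is a 0-1 polytope, the instance has simple recourse.*

*Proof.* Take $m=\lfloor(\log N-2)^{1/3}\rfloor$. Then $2^r\le N/4$ and $r\ge\log N-O(m^2)$. Apply Theorem 2 to $\mathcal U$, choosing an outcome with $|A|\ge\frac342^r$. The instance has the stated size. By Lemma 4, the rows of $M$ indexed by $A$ contain at least $(|A|-1)2^{r-1}\ge2^{2r-2}$ positive entries.

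For each $b$, Lemma 4 gives an $x^b\in X$ with $p_{x^b}=-M(\cdot,b)/\max M$. By (3), we have $(0,x^b)\in E$. The inequality indexed by $a\in A$ is tight at this point exactly when $M(a,b)=0$.

Consider a basic reformulation $E=\pi(Q)$, where $Q=\mathcal L\cap(K_1\times\dots\times K_t)$. Choose $w^b\in Q$ with $\pi(w^b)=(0,x^b)$.

*Step 1: faces determine the zero pattern.* For $a\in A$, let $Q_a$ be the set of points of $Q$ whose images satisfy inequality $a$ with equality. This convex set is nonempty because $(0,0)\in E$. Choose $\bar w$ in its relative interior. Let $F_j(a)$ be the face of $K_j$ that has $\bar w_j$ in its relative interior (Rockafellar 1970, Theorem 18.2). We claim that, for $w\in Q$,

$$w\in Q_a\iff w_j\in F_j(a)\ \text{ for all } j.\tag{5}$$

For $\delta>0$, put $w'=\bar w+\delta(\bar w-w)$. If $w\in Q_a$, then $w'\in Q_a$ for small $\delta$, and the definition of a face gives $w_j\in F_j(a)$. Conversely, suppose that $w_j\in F_j(a)$ for all $j$. Then $w'\in Q$ for small $\delta$. The slack of inequality $a$ at $\pi(w')$ is $-\delta$ times its slack at $\pi(w)$. Both are nonnegative, so both vanish. This proves (5).

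Hence $M(a,b)>0$ if and only if $w^b_j\notin F_j(a)$ for some $j$.

*Step 2: each cone yields one rectangle.* For each $j$, color the distinct proper faces among the $F_j(a)$ red or blue, independently and uniformly. Define

$$R_j=\{a\in A:F_j(a)\text{ is red}\}\times\{b:w^b_j\text{ lies in no red face of }K_j\}.$$

By Step 1, all entries of $R_j$ are positive.

Conversely, take a positive entry $(a,b)$ with $a\in A$, and choose $j$ with $w^b_j\notin F_j(a)$. The face $F_j(a)$ is then proper. Also, $w^b_j\ne0$, because every face of a cone contains the origin. Thus $w^b_j$ lies in at most three colored faces, all different from $F_j(a)$. It follows that $(a,b)\in R_j$ with probability at least $1/16$.

Taking expectations and applying Lemma 4, we obtain

$$\frac{2^{2r-2}}{16}\le\mathbb E\sum_{j=1}^t|R_j|\le t\,2^r(8k^2)^k.$$

Therefore $t\ge2^{r-6}(8m^4)^{-m^2}$, which is the claimed bound. □

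### 3.2. Semidefinite reformulations

The *psd rank* of a nonnegative matrix is the least $t$ for which its entries can be written as $\operatorname{tr}(Y_aW_b)$, with positive semidefinite matrices $Y_a,W_b$ of order $t$. We use two known facts.

First, suppose that a set has a semidefinite formulation of size $t$. Then every matrix of slacks of valid affine inequalities at points of the set has psd rank at most $t+1$. This follows from conic duality after restricting the cone to its smallest face containing the feasible set; see Gouveia et al. (2013).

Second, for every odd $m\ge3$ there is a $c_m>0$ such that, for $n\ge2m$, the matrix

$$\Big(\sum_{i\in S}\sigma_i\Big)^2-1,\qquad S\subseteq[n],\ |S|=m,\quad\sigma\in\{-1,1\}^n,\tag{6}$$

has psd rank at least $c_m(n/\log n)^{(m-1)/4}$. This is the theorem of Lee et al. (2015) on sum-of-squares degree and psd rank, applied to the knapsack polynomial of Grigoriev (2001).

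Although (6) has exponentially many columns, it has at most $n^m$ rows. Only the rows have to be represented by vertices of $\Xi$.

**Theorem 4.** *For every $\varepsilon>0$ there is an $N_0$ with the following property. If Assumption 1 holds and $N\ge N_0$, then some linear instance over $\Xi$ of size at most $L^{O(1)}N^\varepsilon$ has no semidefinite exact reformulation of size less than $N^{1/4-\varepsilon}$. The exponent of $L$ is absolute. If $\Xi$ is a 0-1 polytope, the instance has simple recourse.*

*Proof.* Fix an odd $m\ge3$. Set $l=\lfloor(\log N-2)/m\rfloor$, $n=2^l$ and $r=ml$. Then $2^r\le N/4$ and $N^{1/m}/4\le n\le N^{1/m}$. Split $a\in\{0,1\}^r$ into $m$ blocks, and read them as indices $a_1,\dots,a_m\in[n]$. Let $\mathcal U$ be the family of subsets of $[r]$ that meet at most two blocks, so that $|\mathcal U|\le m^2n^2$.

By Remark 2, there are $r$ instances from Theorem 2 whose sets $E$ have intersection

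$$E^*=\{(x_0,x)\in\mathbb R\times X:\ p_x(a)\le x_0\ \ \forall a\in\{0,1\}^r\}.$$

For $\sigma\in\{-1,1\}^n$, let $M'(a,\sigma)=(\sum_{i=1}^m\sigma_{a_i})^2-1$. Since $m$ is odd, $0\le M'\le m^2$. As a function of $a$, it is a sum of terms that each depend on at most two blocks. Hence some $x^\sigma\in X$ satisfies $p_{x^\sigma}=-M'(\cdot,\sigma)/m^2$. The points $(0,x^\sigma)$ belong to $E^*$ and have slack matrix $M'/m^2$. The matrix $M'$ contains (6) as a submatrix.

If all $r$ instances have semidefinite reformulations of size at most $t$, then $E^*$ has a block-diagonal one of size at most $rt$. The two facts give

$$rt+1\ge c_m(n/\log n)^{(m-1)/4}.$$

For fixed $m$, one of the instances therefore needs size $N^{1/4-1/(4m)-o(1)}$. Each instance has size $(LmN^{1/m})^{O(1)}$. It remains to choose $m$ large enough in terms of $\varepsilon$. □

## 4. Algorithms

We say that a class $\mathcal C$ of specified polytopes has *few vertices* if there is a constant $c$ such that $N\le L^c$ for all its members. Otherwise, $\mathcal C$ contains a sequence along which

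$$N\to\infty\quad\text{and}\quad L=N^{o(1)}.\tag{7}$$

### 4.1. Arbitrary algorithms

The same uncertainty set is often used for many instances. We therefore allow *preprocessing*: an algorithm may receive $L^{O(1)}$ bits of arbitrary information about $\Xi$ at no cost.

**Theorem 5.** *Let $\mathcal C$ be a class of polytopes that satisfy Assumption 1. Suppose that $\mathcal C$ does not have few vertices, and let $\varepsilon>0$.*

1. *Under Assumption 2, no bounded-error randomized algorithm solves the separation problem for all linear instances over $\mathcal C$ in time $N^{1-\varepsilon}s^{O(1)}$, even with preprocessing.*
2. *Suppose that, for every large $r$, a member with $2^{r+2}\le N\le2^{r+o(r)}$ can be constructed in time $2^{o(r)}$. Then the ordinary randomized SETH gives the same conclusion for algorithms without preprocessing.*

*For 0-1 polytopes, both statements hold with simple recourse.*

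*Proof.* We may assume $\varepsilon<1$. Suppose that such an algorithm exists, and reduce its error probability to $1/20$ by repetition. Fix $k$. For a member of the sequence (7), set $r=\lfloor\log N\rfloor-2$. Its specification and preprocessing output form an advice string of length $2^{o(r)}$.

Consider a $k$-CNF formula on $r$ variables with $n_C\ge1$ distinct clauses, so that $n_C\le(2r+1)^k$. The indicator that a clause is violated is a product of at most $k$ factors $(1\pm\chi_{\{i\}})/2$. Let $\mathcal U$ consist of all sets of cardinality at most $k$. By expanding these products, we compute $x\in[-1,1]^{\mathcal U}$ such that $-p_x(a)$ is the fraction of clauses violated by $a$.

Apply Theorem 2 and test whether $(-1/n_C,x)\in E$. If the formula is unsatisfiable, this point belongs to $E$ by (3). Otherwise, with probability at least $3/4$, the set $A$ contains a satisfying assignment and the point does not belong to $E$.

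The total error probability is below $1/3$. Since $s=2^{o(r)}$, the running time is $2^{(1-\varepsilon+o(1))r}$. This holds for every $k$ and infinitely many $r$, which contradicts Assumption 2 for $\varepsilon/2$.

In the second statement, we construct the polytope instead of reading it from the advice. The same procedure then works for all large $r$. □

**Remark 3.** For 0-1 polytopes, the lower bound does not rely on large numbers or high precision. For fixed $k$, all numerators and denominators in the reduction are polynomially bounded, and the worst-case cost is either $0$ or at most $-1/n_C$. The bound therefore also applies to algorithms that approximate this cost within an additive tolerance $\delta$ and spend an extra factor $(1/\delta)^{O(1)}$.

### 4.2. Column-and-constraint generation

Lefebvre et al. (2024, Theorem 6) prove termination of CCG by counting vertices. When binary first-stage decisions are allowed, this count is tight up to a logarithmic factor for every polytope.

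**Corollary 1.** *Let Assumption 1 hold with $N\ge8$. There is an instance over $\Xi$ of size $L^{O(1)}$, with binary first stage and linear second stage, with the following property. Every master problem that uses fewer than $N/(8\log N)$ vertices underestimates the optimal value by at least 2.*

*Proof.* Let $r=\lfloor\log N\rfloor-2$, which is polynomially bounded in $L$, and let $\mathcal U$ consist of the singletons. Take the $r$ instances from Remark 2. Let $\zeta$ be the maximum of their recourse functions, and restrict $x$ to $\{-1,1\}^r$.

For every such $x$, we have $p_x(a)=r$ for exactly one $a$, and $p_x(a)\le r-2$ for all others. The optimal value is therefore $r$. Each vertex gives cost $r$ to at most $r$ choices of $x$. With fewer than $2^r/r$ vertices, some $x$ has cost at most $r-2$ in the master problem. Finally, $2^r/r\ge N/(8\log N)$. □

## 5. Classification of uncertainty sets

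### 5.1. Polytopes

**Theorem 6** (Dichotomy)**.** *Let $\mathcal C$ be any class of polytopes that satisfy Assumption 1.*

*If $\mathcal C$ has few vertices, then all linear instances over $\mathcal C$ have linear programming reformulations of size $s^{O(1)}$. They can be solved in polynomial time with preprocessing.*

*Otherwise, for all $\varepsilon,c>0$:*

1. *some linear instance over $\mathcal C$ has no basic exact reformulation of size at most $N^{1-\varepsilon}s^c$;*
2. *some linear instance over $\mathcal C$ has no semidefinite exact reformulation of size at most $N^{1/4-\varepsilon}s^c$;*
3. *under Assumption 2, separation for linear instances over $\mathcal C$ cannot be solved in time $N^{1-\varepsilon}s^c$, even with preprocessing.*

*Proof.* In the first case, use (1), with the vertex list as the preprocessing output.

In the second case, consider the sequence (7). Theorem 3 gives instances with $s=N^{o(1)}$ that need size $N^{1-o(1)}$. This proves the first statement. For the second, apply Theorem 4 with parameter $\varepsilon'=\varepsilon/(2c+2)$. Then $s^c\le N^{c\varepsilon'+o(1)}$, while the required size is at least $N^{1/4-\varepsilon'}$. The third statement is Theorem 5. □

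Linear instances are convex, so the lower bounds also apply to (P). Formula (1) holds for every convex second stage. Thus the optimal exponent of $N$ for basic reformulations is one, both for linear recourse and for convex recourse represented by basic cones.

**Example 1** (Budgeted uncertainty)**.** Let $\Xi=\{\xi\in[0,1]^n:\sum_j\xi_j\le\lfloor pn\rfloor\}$, with fixed rational $0<p\le1/2$. Then $N=2^{(H(p)+o(1))n}$, where $H$ is the binary entropy. Lefebvre et al. (2024) use $p=0.1$, $0.2$ and $0.3$. For these values and large $n$, some instances with simple recourse and size $2^{o(n)}$ need at least $1.38^n$, $1.64^n$ and $1.84^n$ basic cones, respectively. Under the ordinary randomized SETH, separation cannot be solved within these bounds times a polynomial in $s$.

**Example 2** (Permutahedra)**.** The convex hull of all permutations of $(1,\dots,n)$ is a linear image of the Birkhoff polytope, so $L=n^{O(1)}$ and $N=n!$. Theorem 3 gives instances of size $2^{o(n)}$ that need $(n!)^{1-o(1)}$ basic cones. In particular, a factor $2^{O(n)}$ does not suffice for problems with $n$ uncertain parameters.

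### 5.2. Sets that are not polytopes

Over a fixed rational polytope, linear instances are solvable in polynomial time. A curved set behaves differently, even a disc in the plane. We combine Lemma 2 with an idea of Pardalos and Vavasis (1991), who showed that one nonconvex square makes a quadratic program NP-hard.

**Theorem 7.** *Let $\Xi$ be a fixed nonempty compact convex set that is semialgebraic over $\mathbb Q$ and is not a polytope. The separation problem for linear instances over $\Xi$ is coNP-hard, even without first-stage variables and with $\zeta$ finite everywhere.*

*Proof.* *Step 1: a direction of positive curvature.* The support function $\sigma(p)=\max_{\xi\in\Xi}p^\top\xi$ is semialgebraic. It is therefore $C^3$ on a dense open set with finitely many connected components (van den Dries 1998).

Suppose that its Hessian vanishes on this set. Then $\sigma$ is affine on each component. By convexity and continuity, it is the maximum of these finitely many affine functions. This makes $\Xi$ a polytope, a contradiction.

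Hence there are a rational point $p$ and a unit coordinate vector $e$ such that

$$\sigma(p+ue)=c_0+c_1u+c_2u^2+O(|u|^3)\quad\text{as }u\to0,\qquad c_2>0.\tag{8}$$

The $c_i$ are definable over $\mathbb Q$, and thus are fixed real algebraic numbers. They can be approximated in time polynomial in the number of digits required.

*Step 2: satisfiability on a parabola.* For $r\ge1$, let $\Pi_r$ be the convex hull of the points $(j,j^2)$ with $j$ odd and $|j|<2^r$. Starting from $\Pi_0=\{(0,0)\}$, we have

$$\Pi_r=\{(u,q):\ \exists(u',q')\in\Pi_{r-1},\ |u|\le2^{r-1}+u',\ q=4^{r-1}+2^ru'+q'\}.$$

Indeed, the affine map $(u',q')\mapsto(2^{r-1}+u',\,4^{r-1}+2^ru'+q')$ sends the vertices of $\Pi_{r-1}$ to those of $\Pi_r$ with $j>0$. The absolute value then takes the convex hull with the mirror image. This is a reflection construction as in Ben-Tal and Nemirovski (2001), and it describes $\Pi_r$ in size polynomial in $r$.

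Apply Lemma 2 to $\Pi_r$, with $\tau=(u+2^r)/2^{r+1}$ and $m=r$. At the vertices, $\tau$ takes the odd multiples of $2^{-r-1}$ in $(0,1)$. The forced digit vectors therefore run through $\{0,1\}^r$.

Given a 3-CNF formula on $r$ variables, add for each clause the inequality stating that its literals, written as $\omega_i$ or $1-\omega_i$, sum to at least one. Let $\Lambda$ be the resulting polytope in all variables. If $\Lambda$ is empty, the formula is unsatisfiable and we output a fixed yes-instance. Otherwise, set

$$\mu=\max_\Lambda\,(u^2-q).$$

On $\Pi_r$ we have $q\ge u^2$, with equality only at the vertices. Thus $\mu=0$ if the formula is satisfiable, and $\mu<0$ otherwise. The maximum is attained at a vertex of $\Lambda$. By Cramer's rule, we can compute a rational $\gamma\in(0,1]$ of polynomial length such that $\mu<0$ implies $\mu\le-\gamma$.

*Step 3: the second stage.* For a rational $\rho>0$, choose rationals $\tilde c_i$ within $\rho^3$ of $c_i$, and define

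$$\zeta(\xi)=\max_\Lambda\ \big\{(p+\rho ue)^\top\xi-\tilde c_0-\tilde c_1\rho u-\tilde c_2\rho^2q\big\}.$$

This function is finite everywhere. By linear programming duality, it is the value of a minimization problem with a fixed matrix and a right-hand side affine in $\xi$. It is therefore a linear second stage.

Exchange the two maxima and use (8), together with $|u|\le2^r$ and $0\le q\le4^r$. When $2^r\rho$ is small enough, we obtain

$$\max_{\xi\in\Xi}\zeta(\xi)=c_2\rho^2\mu+O(8^r\rho^3),$$

where the constant depends only on the fixed data in (8).

Fix a rational $\kappa\in(0,c_2]$. Let $\rho$ be a sufficiently small constant multiple of $\gamma/8^r$, so that the error term is below $\kappa\rho^2\gamma/2$ in absolute value. Then

$$\max_{\xi\in\Xi}\zeta(\xi)\le-\kappa\rho^2\gamma/2$$

holds if and only if the formula is unsatisfiable. All data can be computed in polynomial time. □

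## 6. Conclusions

A linear second stage can identify the vertex that the adversary has chosen, whatever the shape of the rational uncertainty polytope. As a consequence, the exponent of $N$ in vertex enumeration cannot be lowered on any class with superpolynomially many vertices. This holds unconditionally for basic reformulations, and under Assumption 2 for running time. In these models, a substantially better exact method must use structure in the second stage.

Our bounds concern the worst case over second stages. They do not assert hardness of a particular facility location or resource allocation model. The optimal exponent for semidefinite reformulations remains open between $1/4$ and $1$. We also leave open reformulations that combine large semidefinite blocks with exponential or power cones.
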